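# A Short Computation of the Learning Coefficients of Three Layered Models with Two Hidden Units

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Aoyagi and Watanabe stated two theorems on the maximum pole, and its order, of zeta functions attached to three layered models with two hidden units. They proved the first, in which the true model has no hidden unit, by recursive blowing up. They omitted the proof of the second, in which it has one. We treat both by one elementary volume estimate, for every smooth compactly supported prior that is positive at a specified true parameter. The first theorem is recovered in full. The second is false as printed in three families of cases. We prove it in all other cases and give the correct values in those three.

**KEY WORDS**

Learning coefficient, zeta function, three layered learning model, Bayesian estimation, sublevel set, Hankel determinant.

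## 1 Introduction

In layered neural networks and mixture models, many parameters can describe the same distribution. The accuracy of Bayesian estimation then depends on the singularities of the Kullback function $K(w)$. For a prior $\psi$, let $-\lambda$ be the maximum pole of

$$J(z)=\int K(w)^z\psi(w)\,dw,$$

and let $\theta$ be its order. Watanabe [2, 3] showed that the average stochastic complexity of $n$ samples is $\lambda\log n-(\theta-1)\log\log n+O(1)$. Its increment in $n$ is the generalization error.

Motivated by networks with $N$ inputs, two hidden units and $M$ outputs, and by normal mixtures, Aoyagi and Watanabe [1] studied the polynomials $K=\|AB\|^2$ recalled in Section 3. Their proof of Main Theorem 1 is an induction through a sequence of blow-ups, whose length grows with an exponent $p$. Each stage has three charts, and generators are simplified by lemmas from [4]. For Main Theorem 2 they report that a more complicated method is needed, and they give no proof.

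Aoyagi's later work on Vandermonde matrix type singularities [5, 6] includes mixed monomials in $B$. It gives general bounds, and exact values for small numbers of hidden units, again by blowing up. Kurumadani [7] constructs normal crossings to obtain upper bounds for local learning coefficients, with equality under a rank condition. Our base point $w^*$ is the analogue of the point $P_2$ of that paper. We know of no earlier proof or correction of Main Theorem 2 of [1].

In this paper, we eliminate the first hidden unit and reduce all parts of both theorems to the same pair of monomial inequalities,

$$|d|\,|u|\le\varepsilon,\qquad |t|\max_j|u_j|^{q_j}\le\varepsilon .$$

The volume of their solution set is governed by a list of at most four numbers. Its smallest entry determines the exponent, and the number of smallest entries determines the power of the logarithm. The argument needs no blowing up, no induction and no classification of the zeros of $K$. The only quoted result is that $J$ is meromorphic, which the statements already presuppose.

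The individual tools are familiar. The link between volumes and poles is standard [3]. Lemma 2 is an elementary form of the Newton polyhedron method [8, 9]. Hankel determinants are a classical device in the method of moments [10]. Elimination by a pivot occurs in [1, 4]; the pivot in [1] is an entry of $B$, whereas ours is an entry of $A$.

## 2 Volumes and poles

We write $|\cdot|$ for the maximum norm and put $L=\log(1/\varepsilon)$. The relation $X\lesssim Y$ means $X=O(Y)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Estimates involving $\varepsilon$ refer to small $\varepsilon>0$.

**Theorem [Atiyah [11]].** *If $K\ge0$ is a nonzero real polynomial and $\psi$ is smooth with compact support, then $J(z)$ extends from $\operatorname{Re}z>0$ to a meromorphic function on $\mathbb C$.*

For $\psi\ge 0$, set $V(\varepsilon)=\int_{K\le\varepsilon^2}\psi\,dw$.

**Lemma 1.** *If $V(\varepsilon)\asymp\varepsilon^{2\lambda}L^{\theta-1}$ with $\lambda>0$ and an integer $\theta\ge1$, then the maximum pole of $J$ is $-\lambda$ and its order is $\theta$.*

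*Proof.* For $s>0$, Fubini's theorem gives

$$\int K^{-s}\psi\,dw=2s\int_0^\infty\varepsilon^{-2s-1}V(\varepsilon)\,d\varepsilon .$$

Since $V$ is bounded, this is finite for $s<\lambda$, so $J$ is holomorphic on $\operatorname{Re}z>-\lambda$. As $s\uparrow\lambda$, it is comparable to $\int_0^\infty e^{-2(\lambda-s)L}L^{\theta-1}dL\asymp(\lambda-s)^{-\theta}$. ∎

**Lemma 2.** *Divide $[0,\infty)^k$ into finitely many convex polyhedral cells. Let $f$ be convex, affine on each cell, and such that $f(\xi)\ge|\xi|$. Let $\mu$ be the least value of $f$ at a vertex, and let $S$ be the convex hull of the vertices where $f=\mu$. Then*

$$L^k\int_{[0,\infty)^k}\varepsilon^{f(\xi)}d\xi\asymp\varepsilon^\mu L^{\dim S}.$$

*Proof.* A point of a cell has the form $\xi=\sum s_iv_i+\rho$, a convex combination of its vertices plus a vector of its recession cone. Since $f\ge|\cdot|$, the linear part of $f$ on this cell is at least $|\rho|$ at $\rho$. Hence

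$$f(\xi)-\mu\ \ge\ \sum s_i\,(f(v_i)-\mu)+|\rho|\ \gtrsim\ \operatorname{dist}(\xi,S).$$

By convexity $f=\mu$ on $S$. As $f$ is Lipschitz, we get $f-\mu\asymp\operatorname{dist}(\cdot,S)$.

The part of the orthant within distance $r$ of the polytope $S$ has volume $\asymp r^{k-\dim S}$ for $r\le1$, and $O(r^k)$ for $r\ge1$. Therefore $\int e^{-cL\operatorname{dist}(\xi,S)}d\xi\asymp L^{\dim S-k}$ for each fixed $c>0$. ∎

## 3 Main Results

Let $M,N,p$ be positive integers. Write $a_i=(a_{1i},\dots,a_{Mi})^T$ and $b_i=(b_{i1},\dots,b_{iN})$. The vectors $a_1,a_2,b_1,b_2$ are variables, and $a_3,b_3$ are constants (starred in [1]). The matrix $AB$ of [1] has the columns

$$F_{jl}=\sum_{i=1}^3a_i\,b_{ij}^{\,pl+1}\in\mathbb R^M,\qquad 1\le j\le N,$$

where the range of $l$ is given in each theorem. Let $K=\|AB\|^2$ be the sum of the squares of their entries. Each theorem has two cases.

* **(a)** All variables are free.
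* **(b)** We have $a_3=-\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$, and we integrate over the affine space $a_1+a_2=\mathbf 1$.

The prior $\psi\ge0$ is smooth, has compact support, and is positive at

$$w^*:\qquad a_1=-a_3,\quad a_2=0,\quad b_1=b_2=b_3 .$$

In [1] the integral is written over $\{\|AB\|<1\}$. This set can have infinite volume, so we understand a compactly supported prior, as in the examples of [1]. Its support may be arbitrarily large. The further restriction $\|AB\|<1$ changes $J$ only by an entire function.

**Main Theorem 1.** *Let $b_3=0$ and $l\in\{0,1\}$, and take $a_3=0$ in case (a). Then $\lambda$ and $\theta$ are as follows.*

| Case (a) | Case (b) | $\lambda$ | $\theta$ |
|---|---|---|---|
| $N\ge M+1$ | | $M$ | 1 |
| | $N>M+p$ | $\frac{M+N}2$ | 1 |
| | $N=M+p$ | $\frac{M+N}2$ | 2 |
| $N=M$ | $M-1<N<M+p$ | $\frac{2N+p(M+N-1)}{2(p+1)}$ | 1 |
| $N=M-1$ | $N=M-1$ | $N$ | 2 |
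| $N<M-1$ | $N<M-1$ | $N$ | 1 |

**Main Theorem 2 (corrected).** *Let $a_3\ne0$, $b_3\ne0$ and $l\in\{0,1,2\}$. Let $N_1$ be the number of nonzero entries of $b_3$. In case (b), $\lambda$ and $\theta$ are given by the table below. In case (a), $\lambda$ is larger by $M/2$ and $\theta$ is the same.*

| Item in [1] | Condition | $\lambda$ in case (b) | $\theta$ |
|---|---|---|---|
| (i) | $N>M+\frac{p+1}2$ | $\frac{M+N}2$ | 1 |
| (ii) | $N_1=1,\ N=M+\frac{p+1}2$ | $\frac{M+N}2$ | 2 |
| (iii), (iv) | $N_1=1,\ M+1\le N<M+\frac{p+1}2$ | $\frac{M+N}2+\frac{N-M}{2(p+1)}-\frac14$ | 1 |
| (v) | $N_1\ge2,\ N>M+1$ | $\frac{M+N}2$ | 1 |
| (vi) | $N_1\ge2,\ N=M+1$ | $\frac{M+N}2$ | 3 if $p\ge2$ and $N_1=2<N$; otherwise 2 |
| (vii) | $N=M$ | $\frac{M+3N-1}4$ | 2 if $p\ge2$ and $N_1=1<N$; otherwise 1 |
| (viii) | $N=M-1$ | $N$ | 2 |
| (ix) | $N<M-1$ | $N$ | 1 |

Main Theorem 1 agrees with [1]. After simplifying the fractions printed there, Main Theorem 2 agrees with [1] except in the following three families, each of which concerns both (a) and (b).

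1. For $N_1=1$, $p$ even and $M+1\le N\le M+p/2$, the value of $\lambda$ in [1] has $2p$ in place of $2(p+1)$. At $N=M+p/2$, it also gives $\theta=2$ instead of $1$.
2. For $p\ge2$ and $N_1=1<N=M$, [1] gives $\theta=1$ instead of $2$.
3. For $p\ge2$ and $N_1=2<N=M+1$, [1] gives $\theta=2$ instead of $3$.

Two examples show where the additional volume comes from. Both take place near $w^*$ in case (b), with $p=2$ and $b_3=(1,\dots,1,0)$. Put

$$a_{12}=\alpha,\qquad b_2=b_3+(x,y),\qquad b_1=b_3-\tfrac{\alpha}{1-\alpha}(x,y)+v,$$

where $x\in\mathbb R^{N-1}$, $y\in\mathbb R$ and $v\in\mathbb R^N$.

**Example 1.** Let $M=1$ and $N=2$. The terms linear in $(x,y)$ cancel, so $\|AB\|\lesssim|v|+x^2+|y|^3$. Hence $V(\varepsilon)\gtrsim\varepsilon^{2+1/2+1/3}$ and $\lambda\le17/12$. Item (b)(ii) of [1] gives $3/2$.

**Example 2.** Let $M=2$ and $a_{22}=\alpha+\delta$. Then

$$\|AB\|\lesssim|v|+|\alpha|(|x|^2+|y|^3)+|\delta|(|x|+|y|).$$

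Impose $|v|\le\varepsilon$ and $|\delta y|\le\varepsilon$.

For $N=2$, the region $|x|\le\varepsilon^{1/2}\le|y|\le\varepsilon^{1/3}$ gives $V\gtrsim\varepsilon^{7/2}L$. This excludes the printed pair $(\lambda,\theta)=(7/4,1)$.

For $N=3$, the region $\varepsilon^{1/2}\le|x|\le|y|\le|x|^{2/3}$, $|\alpha||x|^2\le\varepsilon$ gives $V\gtrsim\varepsilon^5L^2$. This excludes the printed pair $(5/2,2)$.

## 4 Proof of Main Theorems 1 and 2

We call the four cases 1(a), 1(b), 2(a) and 2(b). Order the coordinates so that $b_{3j}\ne0$ exactly for $j\le N_1$, with $N_1=0$ in Main Theorem 1. In Main Theorem 2, order the rows so that $a_{13}\ne0$.

Case 1(a) will follow by scaling from an auxiliary **case 1(c)**. This is its restriction to the slice $a_{11}=1$, with $\psi$ replaced by the indicator function of $\{|a|\le1,\ |b|\le R\}$ for a fixed $R>0$. In this case $w^*$ denotes the point with $a_{11}=1$ and all other coordinates zero.

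Put $q_j=2$ for $j\le N_1$ and $q_j=p+1$ for $j>N_1$. For $(t,d,u)\in\mathbb R\times\mathbb R^{M-1}\times\mathbb R^N$, define

$$G(t,d,u)=\max\Big(|d|\,|u|,\ |t|\max_j|u_j|^{q_j}\Big),$$

where $|d|=0$ if $M=1$. Let $W(\varepsilon)$ be the volume of $\{G\le\varepsilon\}$ in $[-1,1]^{M+N}$. We first compute $W$, and then prove

$$V(\varepsilon)\asymp\begin{cases}\varepsilon^{N}\,W(\varepsilon)&\text{in 1(b), 1(c), 2(b)},\\ \varepsilon^{M+N}\,W(\varepsilon)&\text{in 2(a)}.\end{cases}\tag{$*$}$$

### Step 1. The volume $W$

Form the list consisting of $M$, $N$ and, for each distinct value $q$ among the $q_j$, the number

$$\mu_q=(M-1)\Big(1-\frac1q\Big)+\sum_{j=1}^N\max\Big(\frac1q,\frac1{q_j}\Big).$$

Let $\mu$ be its smallest entry, and let $m$ be the number of entries equal to $\mu$. We claim that

$$W(\varepsilon)\asymp\varepsilon^\mu L^{m-1}.\tag{1}$$

Integration over $d$ and $t$ gives

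$$W(\varepsilon)=2^M\int_{[-1,1]^N}\min\Big(1,\frac\varepsilon{|u|}\Big)^{M-1}\min\Big(1,\frac\varepsilon{\max_j|u_j|^{q_j}}\Big)\,du .$$

If all $q_j$ equal $q$, substitute $|u|=\varepsilon^\xi$. Then $W\asymp L\int_0^\infty\varepsilon^f d\xi$, where

$$f=N\xi+(M-1)\max(0,1-\xi)+\max(0,1-q\xi).$$

The vertices are $0,\ 1/q,\ 1$, with values $M,\ \mu_q,\ N$.

Otherwise $0<N_1<N$ and $q:=p+1>2$. Substitute $\max_{j\le N_1}|u_j|=\varepsilon^\xi$ and $\max_{j>N_1}|u_j|=\varepsilon^\eta$. Then $W\asymp L^2\int_{[0,\infty)^2}\varepsilon^f d\xi\,d\eta$, where

$$f=N_1\xi+(N-N_1)\eta+(M-1)\max(0,1-\xi,1-\eta)+\max(0,1-2\xi,1-q\eta).$$

The first maximum bends along the segment from the origin to $(1,1)$, and along the half-lines going up and right from $(1,1)$. The second does the same with $(\frac12,\frac1q)$ in place of $(1,1)$. These two figures meet only at the origin and at $(\frac12,\frac12)$. So the vertices are

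$$(0,0),\quad(\tfrac12,\tfrac1q),\quad(\tfrac12,\tfrac12),\quad(1,1),\qquad\text{with values}\quad M,\ \mu_{p+1},\ \mu_2,\ N .$$

In either situation there is just one collinear triple of vertices. Its members cannot all be minimal, because $f$ bends at the middle one. Thus the $m$ minimal vertices are affinely independent, and Lemma 2 gives (1).

By (1) and rescaling, $W$ changes only by bounded factors if we multiply $\varepsilon$ by a constant or use another fixed cube centered at the origin.

### Step 2. The upper bound in $(*)$

Where $a_{11}\neq0$, put

$$t=-a_{12}/a_{11},\qquad d=a_2+t\,a_1 .$$

The first entry of $d$ is zero, so we also regard $d$ as a point of $\mathbb R^{M-1}$. We use $(t,d)$ as coordinates in place of $a_2$. In 2(a) and 1(c) the absolute Jacobian is $|a_{11}|^{-1}$. In the cases (b) we have $1-t=1/a_{11}$ and $d=t\mathbf 1+(1-t)a_2$, and it is $|a_{11}|^{-M-1}$.

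Let $w$ lie in a fixed bounded set, and suppose $\|AB\|\le\varepsilon$. By symmetry between the two units we may assume $|a_{12}|\le|a_{11}|$; in 1(c) this already holds. Then $|a_{11}|\asymp1$. This is clear in 1(c) and in the cases (b), and in 2(a) it follows from

$$a_{11}b_{11}+a_{12}b_{21}=-a_{13}b_{31}+O(\varepsilon),\qquad a_{13}b_{31}\ne0.\tag{2}$$

So $|t|\le1$, and the Jacobians are comparable to $1$.

Define

$$g_j(s)=\begin{cases}s\,(s^p-b_{3j}^p)&(j\le N_1),\\ s&(j>N_1),\end{cases}\qquad\qquad\beta_j=g_j(b_{2j}).$$

Each $g_j$ vanishes at $b_{3j}$ and has at most three real zeros, all simple. The vector

$$a_1g_j(b_{1j})+a_2g_j(b_{2j})=a_1\big(g_j(b_{1j})-t\beta_j\big)+d\,\beta_j$$

equals $F_{j1}-b_{3j}^pF_{j0}$ for $j\le N_1$, and $F_{j0}$ for $j>N_1$. It is therefore $O(\varepsilon)$. Reading its first entry, and then the others, we obtain

$$g_j(b_{1j})=t\beta_j+O(\varepsilon),\qquad|d|\,|\beta_j|=O(\varepsilon).\tag{3}$$

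For $j>N_1$, insert $b_{1j}=t\beta_j+O(\varepsilon)$ into the first entry of $F_{j1}$. This gives

$$(t^{p+1}-t)\,\beta_j^{p+1}=O(\varepsilon).\tag{4}$$

For $j\le N_1$, consider $h_l=a_{12}b_{2j}^{pl+1}+a_{13}b_{3j}^{pl+1}$ for $l=0,1,2$. These numbers lie within $O(\varepsilon)$ of the geometric progression $-a_{11}b_{1j}^{pl+1}$. Hence their Hankel determinant

$$h_0h_2-h_1^2=a_{12}\,a_{13}\,b_{2j}\,b_{3j}\,(b_{2j}^p-b_{3j}^p)^2$$

is $O(\varepsilon)$. Multiplying by $b_{2j}$, we get

$$t\,\beta_j^2=O(\varepsilon).\tag{5}$$

We now bound the volume, one group of variables at a time.

*The variables $(t,d,b_2)$.* Let $t'$ be $t$ minus a nearest point of $\{-1,0,1\}$, and let $u_j$ be $b_{2j}$ minus a nearest real zero of $g_j$. The zeros are simple, so $|u_j|\lesssim|\beta_j|$. Both $|t|$ and $|t^{p+1}-t|$ are at least $|t|(1-|t|)\ge|t'|/2$. Thus (3), (4) and (5) give $G(t',d,u)=O(\varepsilon)$. There are at most $3^{N+1}$ choices of the nearest points, so $(t,d,b_2)$ lies in a set of volume $O(W(\varepsilon))$.

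*The variable $b_1$.* For fixed $(t,d,b_2)$, the first relation in (3) confines each $b_{1j}$ to a set of length $O(\varepsilon)$. This is immediate for $j>N_1$. For $j\le N_1$, (5) gives $t\beta_j=O(\sqrt\varepsilon)$, so $b_{1j}$ lies near one of the zeros of $g_j$, where $|g_j'|\gtrsim1$. This contributes a factor $O(\varepsilon^N)$.

*The variable $a_1$.* In the cases (b) it is determined by $(t,d)$, and in 1(c) it contributes a bounded factor. In 2(a) we have

$$F_{10}=(b_{11}-tb_{21})\,a_1+b_{21}d+b_{31}a_3=O(\varepsilon),$$

and $|b_{11}-tb_{21}|\gtrsim1$ by (2). With the other variables fixed, $a_1$ therefore lies in a set of volume $O(\varepsilon^M)$.

Fubini's theorem gives the upper bound.

### Step 3. The lower bound in $(*)$

Take $(t,d,u)$ in a small fixed cube about the origin with $G(t,d,u)\le\varepsilon$, and put

$$a_2=d-ta_1,\qquad b_2=b_3+u,\qquad b_1=b_3+tu+v,\qquad|v|\le\varepsilon .$$

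Let $e=a_1+a_2+a_3=(1-t)a_1+d+a_3$. In the cases (b), $a_1$ is determined by $e=0$. In 2(a), let $a_1$ range over the set $|e|\le\varepsilon$, which has volume $\asymp\varepsilon^M$. In 1(c), let its free entries range over a small fixed cube about the origin.

These parameters lie near $w^*$, where $\psi\gtrsim1$. They fill a set whose volume is comparable to the right side of $(*)$. It remains to show that $AB=O(\varepsilon)$ on this set.

For given $j$ and $l$, let $\chi(s)=(b_{3j}+s)^{pl+1}-b_{3j}^{pl+1}$. Then

$$F_{jl}=b_{3j}^{pl+1}e+a_1\big(\chi(tu_j+v_j)-t\chi(u_j)\big)+d\,\chi(u_j).$$

The first term is $O(\varepsilon)$, since $|e|\le\varepsilon$ or $b_3=0$. The last is $O(|d||u|)$. The polynomial $\chi$ is a multiple of $s$ plus terms of degree at least $q_j$, and the linear part cancels in $\chi(tu_j)-t\chi(u_j)$. So the middle term is $O(\varepsilon+|t||u_j|^{q_j})$. All three terms are $O(\varepsilon)$, and $(*)$ is proved.

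### Step 4. Comparing the entries of the list

By $(*)$, (1) and Lemma 1,

$$(\lambda,\theta)=\Big(\frac{N+\mu}2,\ m\Big)\ \text{ in 1(b) and 2(b)},\qquad(\lambda,\theta)=\Big(\frac{M+N+\mu}2,\ m\Big)\ \text{ in 2(a)}.$$

Put $D=N-M$. If all $q_j$ equal $q$, the list is $M$, $N$ and $\mu_q=M-1+(D+1)/q$, which gives the following values.

| | $D<-1$ | $D=-1$ | $-1<D<q-1$ | $D=q-1$ | $D>q-1$ |
|---|---|---|---|---|---|
| $(\mu,m)$ | $(N,1)$ | $(N,2)$ | $(\mu_q,1)$ | $(M,2)$ | $(M,1)$ |

With $q=p+1$ this is Main Theorem 1(b). With $q=2$ it is Main Theorem 2 for $p=1$ or $N_1=N$.

If $p\ge2$ and $0<N_1<N$, the list for $q=2$ acquires the extra entry $\mu_{p+1}$, and

$$\mu_{p+1}-\mu_2=\frac{(p-1)(N_1-1-D)}{2(p+1)},\qquad\mu_{p+1}-M=\frac{2(D-1)+(p-1)(N_1-2)}{2(p+1)}.$$

* If $D\le0$, the extra entry exceeds $\mu_2$ unless $D=0$ and $N_1=1$. In that case it raises $m$ from $1$ to $2$.
* If $D\ge1$ and $N_1\ge2$, it exceeds $M$ unless $D=1$ and $N_1=2$. In that case it raises $m$ from $2$ to $3$.
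* If $D\ge1$ and $N_1=1$, it equals $M+\frac D{p+1}-\frac12$. It is the unique minimum for $D<\frac{p+1}2$. It ties with the entry $M$ alone for $D=\frac{p+1}2$, and it has no effect for larger $D$.

This proves Main Theorem 2.

### Step 5. Case 1(a)

The prior lies between positive multiples of the indicator functions of two cubes $\{|a|,|b|\le R\}$. It therefore suffices to estimate $V$ for such a cube. By symmetry we may suppose that $a_{11}=|a|=\alpha$, at the cost of a factor $4M$. Write $V_c$ for the volume in case 1(c). Since $AB$ is linear in $a$,

$$V(\varepsilon)=4M\int_0^R\alpha^{2M-1}V_c(\varepsilon/\alpha)\,d\alpha=4M\varepsilon^{2M}\int_{\varepsilon/R}^\infty\delta^{-2M-1}V_c(\delta)\,d\delta .$$

The function $V_c$ is bounded, and $V_c(\varepsilon)\asymp\varepsilon^{N+\mu}L^{m-1}$ by $(*)$.

If $N\ge M+1$, every entry of the list exceeds $M-1$, so $N+\mu>2M$. The last integral then tends to a finite positive limit, and $(\lambda,\theta)=(M,1)$.

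If $N\le M$, then $\mu\le\mu_{p+1}<M$, so $N+\mu<2M$. Hence $V(\varepsilon)\asymp\varepsilon^{N+\mu}L^{m-1}$, and $(\lambda,\theta)$ is the same as in 1(b). This completes the proof of Main Theorem 1. ∎

## 5 Conclusion

Both main theorems of [1], the second in corrected form, follow from the volume of the single set $\{G\le\varepsilon\}$. The constant unit enters $G$ only by changing $N_1$ of the exponents $q_j$ from $p+1$ to $2$. All three corrections arise when both exponents occur, and they come from the vertex $(\frac12,\frac1{p+1})$.

The corrections concern the polynomial defined in [1], whose columns contain only pure powers $b_{ij}^{pl+1}$. Suppose that we include the columns $\sum_i a_ib_i^I$ for all multi-indices $I$ of degree $pl+1$, in the manner of [5, 6]. An invertible linear change of $\mathbb R^N$ then alters $K$ only by bounded factors, so we may assume $N_1\in\{0,N\}$. Step 2 still applies, because the old columns are among the new ones. Step 3 applies with $\chi(u)=(b_3+u)^I-b_3^I$, because all $q_j$ are now equal. For that version, Main Theorem 1 is unchanged and Main Theorem 2 holds with $N_1$ replaced by $N$, so none of the exceptional cases occurs.

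The proof uses the fact that only one variable unit remains after the elimination. It does not treat three or more hidden units.
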